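# Policy Iteration with the Concave Hull for Partially Observable Markov Jump Processes: Iteration Bounds Independent of the Sampling Interval

Claude

*Autonomous unpublished manuscript*

Sondik's algorithm for discounted partially observable Markov processes replaces the cost function of each policy by its concave hull before improving the policy. We show that this device, introduced to make improvement computable, also changes the rate of convergence. If policies are evaluated exactly, or by approximations of sufficiently high degree, the error after $n$ iterations is at most $20\Lambda^2/n$ times the range of total costs. Here $\Lambda-1$ bounds the expected discounted number of state changes and signals. For a continuous-time process with bounded transition and signal rates, the resulting iteration bound is independent of the sampling interval and of the numbers of states, alternatives and outputs. The order $\Lambda^2/n$ is best possible for $\Lambda\ge21$ if the number of states may grow and outputs may depend on transitions. In a two-state example, exact iteration with the hull reaches the optimum in two steps, while Howard's and Hansen's policy iteration methods need at least order $1/(1-\beta)$ steps, $\beta$ being the discount factor.

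---

THIS PAPER asks what the concave hull contributes to policy iteration. The cost of a stationary policy for a partially observable Markov process may be a discontinuous function of the information vector. Sondik [14] therefore replaced it by its concave hull, to which the methods of Smallwood and Sondik [13] apply, and he proved that improvement still occurs. The hull is the cost to a controller who must follow the policy but may initialize it with a false prior. We show that this freedom can reduce the number of iterations by an unbounded factor.

To our knowledge, the best general rate available for Sondik's algorithm, or for the simpler finite-state controller algorithm of Hansen [5], is the rate $\beta^n$ inherited from value iteration. For fixed relative accuracy it gives a number of iterations proportional to the horizon $1/(1-\beta)$, which grows without limit as a continuous-time process is sampled more finely. More is known about Howard's method [6] in other settings. Scherrer's bound [12] for completely observable processes involves the horizon and the number of states. Puterman and Brumelle [10] and Santos and Rust [11] obtain Newton-type rates under regularity assumptions or on a grid. For discretized control problems, the bounds of Bokanowski, Maroso and Zidani [2], Tang, Tran and Zhang [15], and Cho and Kim [3] depend on the mesh. Kerimkulov, Šiška and Szpruch [8] obtain a rate directly in continuous time for nondegenerate diffusions, but the information vector of a jump process moves deterministically between signals.

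Our main observation is that the Bellman residual of a concave function can fall only slowly along the event-free path of the improved policy. One iteration therefore gains a multiple of the square of the residual at every information vector. Gains of this form are familiar from Frank and Wolfe [4], Kakade and Langford [7], and the modified method of successive approximations [9]. Those methods obtain the gain by damping the update, whereas Sondik's algorithm has no damping.

Sections 1 and 2 define the model and the iteration. Section 3 bounds the gain from one improvement, and Section 4 derives the rate. Section 5 gives a matching lower bound and discusses the limits of the result. Section 6 compares the algorithms on an example.

## 1. THE MODEL AND THE ACTIVITY OF A PROCESS

There are $N$ states and finitely many alternatives and outputs. Under alternative $a$, the probability of moving from state $i$ to state $j$ and producing output $\theta$ is the $(i,j)$ entry of a matrix $W_\theta^a$. The model of [14] is the case $W_\theta^a=P^aR_\theta^a$, with $R^a_\theta$ diagonal. We also allow the output to depend on the transition.

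The information vector $\pi$ is a row vector in the unit simplex $\Pi$. For a nonnegative row vector $x$, let $|x|$ be the sum of its components. Alternative $a$ and output $\theta$ change $\pi$ to $\pi W_\theta^a/|\pi W_\theta^a|$. If the denominator is zero we leave $\pi$ unchanged.

Alternative $a$ has a column vector of costs $q^a$, and costs are discounted by $\beta\in(0,1)$. Put

$$K=\max_{a,i}q_i^a-\min_{a,i}q_i^a,\qquad H=1/(1-\beta).$$

We assume $K>0$, and subtract a constant so that $0\le q_i^a\le K$. All total costs then lie in $[0,KH]$. By the *relative error* of a cost function we mean its distance from the optimal cost $C^*$, in the supremum norm over $\Pi$, divided by $KH$. The cost of the stationary policy $\delta$ is $C(\pi|\delta)$. An optimal stationary policy $\delta^*$ exists [1].

DEFINITION. *Let $\eta$ be the least number such that every alternative $a$ has a "quiet" output $\theta_a$ with $W_{\theta_a}^a\ge(1-\eta)I$ entrywise. The "activity" of the process is*

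$$\Lambda=1+\beta\eta H. \tag{1}$$

Thus in each period, with probability at least $1-\eta$, the state is unchanged and the output is quiet. Every process has $1\le\Lambda\le H$.

Consider a continuous-time process with discount rate $\gamma$, in which state changes and signals occur at total rate at most $\rho$ under every alternative. Let decisions be made at intervals of length $\Delta$, and let "no signal" be one of the finitely many outputs for an interval. Then $\eta\le\rho\Delta$ and $\beta H=1/(e^{\gamma\Delta}-1)\le1/(\gamma\Delta)$. Hence

$$\Lambda\le1+\rho/\gamma\qquad\text{for every }\Delta>0, \tag{2}$$

although $H\to\infty$ as $\Delta\to0$.

## 2. POLICY ITERATION WITH THE CONCAVE HULL

### Definitions

(i) A *plan* assigns an alternative to every finite sequence of outputs. Its cost vector $\alpha\in[0,KH]^N$ lists its expected cost from each initial state.

(ii) A nonempty set of plans is *closed* if, with each plan, it contains the continuation of that plan after each first output. The *hull* of a closed set is the function $V(x)=\inf_\alpha x\alpha$ for $x\ge0$, where $\alpha$ ranges over the cost vectors of the set. When we say that a vector *attains* $V(x)$, we allow limits of these cost vectors.

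(iii) For a hull $V$, put

$$U_aV(x)=xq^a+\beta\sum_\theta V(xW_\theta^a),\qquad r(x)=V(x)-\min_aU_aV(x).$$

We call $r$ the *residual* of $V$. A stationary policy is *greedy* for $V$ if it selects a minimizing alternative at every $\pi$.

The functions $V$, $U_aV$ and $r$ are positively homogeneous, and $V\ge C^*$ on $\Pi$.

A stationary policy $\delta$, initialized at any $\pi'\in\Pi$, determines a plan. These plans form a closed set, whose hull is Sondik's concave hull $\bar C(\cdot|\delta)$. Taking $\pi'=\pi$ shows that $\bar C(\pi|\delta)\le C(\pi|\delta)$.

DEFINITION. *A "hull iteration with errors $\zeta_n\ge0$" is a sequence of hulls $V_0,V_1,\dots$ and stationary policies $\delta_1,\delta_2,\dots$ such that $\delta_{n+1}$ is greedy for $V_n$ and*

$$V_{n+1}(\pi)\le C(\pi|\delta_{n+1})+\zeta_n\qquad\text{for all }\pi\in\Pi. \tag{3}$$

*The "exact" hull iteration from a policy $\delta_0$ has $V_n=\bar C(\cdot|\delta_n)$ and $\zeta_n=0$.*

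The definition includes Sondik's approximate evaluation. His approximation of degree $k$ to $\delta$ is a finite controller, and the plans starting from its nodes form a closed set. Under his assumptions (one-to-one Bayes updates, and $\delta$ constant on each set of a finite connected partition), its cost is within $\beta^kKH/(1-\beta^k)$ of $C(\cdot|\delta)$ [14, Theorem 3]. Its hull therefore satisfies (3) with this error.

Given $\pi$, $\delta$ and an output sequence $\omega=(\theta_1,\dots,\theta_t)$, let $a_1,\dots,a_t$ be the alternatives used along $\omega$, and let $a(\omega)$ be the next one. Define

$$x_\omega=\beta^t\pi W_{\theta_1}^{a_1}\cdots W_{\theta_t}^{a_t}.$$

Summing over all finite sequences, including the empty one, gives $\sum_\omega|x_\omega|=H$. The following facts are standard.

LEMMA 1. *Let $V$ be a hull with residual $r$. Then $r\ge0$, and for every stationary policy $\delta$,*

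$$V(\pi)-C(\pi|\delta)\le\sum_\omega r(x_\omega), \tag{4}$$

*with equality if $\delta$ is greedy for $V$.*

*Proof.* A plan in the closed set, with first alternative $a$ and continuation vectors $\alpha_\theta$, satisfies

$$x\alpha=xq^a+\beta\sum_\theta xW_\theta^a\alpha_\theta\ge U_aV(x).$$

Taking the infimum over plans gives $r\ge0$.

Next, $U_{a(\omega)}V(x_\omega)=x_\omega q^{a(\omega)}+\sum_\theta V(x_{\omega\theta})$. The sum of $V(x_\omega)$ over sequences of length $t$ lies in $[0,\beta^tKH]$, so telescoping yields

$$V(\pi)-C(\pi|\delta)=\sum_\omega\,[V(x_\omega)-U_{a(\omega)}V(x_\omega)].$$

Each term is at most $r(x_\omega)$, with equality for greedy $\delta$. ∎

## 3. THE GAIN FROM ONE IMPROVEMENT

For a greedy policy, the first term of (4) alone gives the gain $r(\pi)$ of one step of value iteration. We now show that the subsequent terms along the quiet output sequence cannot fall quickly. Put

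$$c=2\Lambda^2K/H.$$

LEMMA 2. *Let $V$ be a hull and $a$ an alternative. Put $A=V-U_aV$ and $B=\beta W_{\theta_a}^a$. Then for all $x\ge0$,*

$$A(xB)\ge A(x)-c|x|.$$

*Proof.* Let $\alpha$ attain $V(xB)$, and for $\theta\ne\theta_a$ let $\alpha_\theta$ attain $V(xW_\theta^a)$. Define

$$z=\alpha-q^a-B\alpha-\beta\sum_{\theta\ne\theta_a}W_\theta^a\alpha_\theta .$$

At $x$, the chosen vectors give $U_aV$ exactly and bound $V$ from above. At $xB$, they give $V$ exactly and bound $U_aV$ from above. Therefore

$$A(x)\le xz,\qquad A(xB)\ge xBz. \tag{5}$$

It remains to bound $(I-B)z$. Let $\lambda=\Lambda/H=1-\beta(1-\eta)$. Then $B=(1-\lambda)I+F$ with $F\ge0$, and every row of $F+\beta\sum_{\theta\ne\theta_a}W_\theta^a$ sums to $\beta\eta$. We have

$$z=\lambda\alpha-\Big[q^a+F\alpha+\beta\sum_{\theta\ne\theta_a}W_\theta^a\alpha_\theta\Big].$$

The components of $\lambda\alpha$ lie in $[0,\Lambda K]$. So do those of the bracket, because $K+\beta\eta KH=\Lambda K$. Thus $|z_i|\le\Lambda K$ for all $i$. Every component of $(I-B)z=\lambda z-Fz$ is then at most

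$$(\lambda+\beta\eta)\Lambda K\le2\lambda\Lambda K=c,$$

and the lemma follows from (5). ∎

Concavity enters only through (5). No differentiability is needed, and the number of states plays no part.

LEMMA 3. *If $\delta$ is greedy for the hull $V$, then for all $\pi\in\Pi$,*

$$V(\pi)-C(\pi|\delta)\ge\frac{[Hr(\pi)]^2}{4\Lambda^2KH}. \tag{6}$$

*Proof.* Follow $\delta$ from $\pi$ along the sequence in which each output is the quiet output of the alternative just used. Let $x_0=\pi,x_1,\dots$ be the corresponding vectors $x_\omega$.

If $a$ is the alternative used at $x_t$, then $V-U_aV$ equals $r$ at $x_t$ and is at most $r$ at $x_{t+1}$. Since $|x_t|\le1$, Lemma 2 gives $r(x_{t+1})\ge r(x_t)-c$. By Lemma 1,

$$V(\pi)-C(\pi|\delta)\ge\sum_{t\ge0}\max\{r(\pi)-ct,\,0\}\ge\int_0^{r(\pi)/c}(r(\pi)-ct)\,dt=\frac{r(\pi)^2}{2c}.$$

This is (6). ∎

## 4. THE RATE OF CONVERGENCE

The error at $\pi$ is bounded by an average of residuals over the information vectors that an optimal policy visits. The weights in this average are the same at every iteration, so the gains in (6) can be added up.

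THEOREM 1. *For every process and every hull iteration with errors $\zeta_n\le KH/[(n+1)(n+2)]$,*

$$\|C(\cdot|\delta_{n+1})-C^*\|\le\|V_n-C^*\|\le\frac{20\Lambda^2}{n}\,KH,\qquad n\ge1. \tag{7}$$

*Proof.* The first inequality holds because $C^*\le C(\cdot|\delta_{n+1})\le V_n$, by Lemma 1. For the second, put

$$D=4\Lambda^2KH,\qquad\tau_m=\sum_{j\ge m}\zeta_j\le\frac{KH}{m+1},\qquad g_m=V_m-C^*+\tau_m\ge0 .$$

Let $r_m$ be the residual of $V_m$. By (3) and (6), on $\Pi$,

$$g_m-g_{m+1}\ge V_m-C(\cdot|\delta_{m+1})\ge(Hr_m)^2/D. \tag{8}$$

In particular, $g_m$ is nonincreasing in $m$.

Fix $\pi$ and form the vectors $x_\omega$ for $\delta^*$. For $x_\omega\ne0$ put $\mu_\omega=|x_\omega|/H$ and $\pi_\omega=x_\omega/|x_\omega|$. The weights $\mu_\omega$ sum to 1 and do not depend on $m$. By (4),

$$0\le g_m(\pi)-\tau_m\le\sum_\omega\mu_\omega Hr_m(\pi_\omega).$$

The Cauchy–Schwarz inequality and (8) now give

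$$[g_m(\pi)-\tau_m]^2\le D\sum_\omega\mu_\omega\,[g_m(\pi_\omega)-g_{m+1}(\pi_\omega)].$$

Sum this over $m=k,\dots,n$, where $k=\lceil n/2\rceil$. The right sides total at most $D\|g_k\|$. There are at least $n/2$ terms, and in each one $g_m(\pi)-\tau_m\ge\max\{g_n(\pi)-\tau_k,0\}$. Since $\pi$ was arbitrary,

$$\|g_n\|\le\tau_k+\sqrt{2D\|g_k\|/n}. \tag{9}$$

We prove $\|g_n\|\le5D/n$ by induction. For $n=1$ it follows from $\|g_1\|\le2KH$. For $n\ge2$ we have $1\le k<n$, so $\|g_k\|\le10D/n$. Also $\tau_k\le2KH/n\le D/(2n)$. Then (9) gives

$$\|g_n\|\le\big(\tfrac12+\sqrt{20}\big)D/n<5D/n.$$

Since $V_n-C^*\le g_n$, this proves (7). ∎

The condition on $\zeta_n$ holds for exact evaluation. Under Sondik's assumptions, it also holds if $\delta_{n+1}$ is evaluated by an approximation of degree at least $2H\log(n+2)$. Combining (2) and (7) gives the following.

COROLLARY. *Consider a sampled continuous-time process with event rate at most $\rho$ and discount rate $\gamma$. A hull iteration as in Theorem 1 has relative error at most $\varepsilon$ after*

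$$\lceil20(1+\rho/\gamma)^2/\varepsilon\rceil$$

*iterations, for every sampling interval and any numbers of states, alternatives and outputs.*

## 5. A MATCHING LOWER BOUND

We construct a process with many good alternatives, each hidden from the algorithm by a move that looks better for one period but gains little in total. At each iteration one good alternative is found, and its discovery supplies a new move to hide the others.

### The Process

Fix $\Lambda\ge21$ and put $\ell=\Lambda-1$. Let $m\ge\ell^2/80$ be an integer, and let $\beta$ satisfy $H-1\ge80m$. Define

$$b=1-\beta,\qquad\eta=\frac{\ell b}{\beta},\qquad s=\frac{\ell}{40m},\qquad w=\frac{\ell s}{2},\qquad v_j=\frac w{10}+2js^2\quad(1\le j\le m).$$

These choices give

$$w\le1,\qquad s\le\frac w{10},\qquad\frac b\beta\le\eta\le\frac s2,\qquad\beta\eta s=2bw,\qquad\frac w{10}\le v_j\le\frac w5. \tag{10}$$

The states are $m$ *sites*, $m$ *side states*, and an absorbing *dead* state. Sites and side states are called *live*. Let $e_p$ and $f_j$ be the unit row vectors of site $p$ and side state $j$. Let $\varphi^j$ be the column vector equal to $1+v_j+s$ at side state $j$ and to $1+v_j$ at every other live state.

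It is convenient to specify rewards. The dead state earns 0 under every alternative. There are two outputs, and the output is 0 except where stated.

* $O$: There are no transitions. Every live state earns 1.
* $G_p$, for $1\le p\le m$: Every live state except site $p$ dies with probability $\eta$. Site $p$ earns $1+w$, and the other live states earn 1.
* $M_j$, for $1\le j\le m$: Every side state dies with probability $\eta$. Every site except site $j+2$ moves to side state $j$ with probability $\eta$. Every live state earns $1-w/2$.
* $E_j$, for $1\le j\le m$: With probability $b/\beta$, a live state moves to site $j$ and produces output 1. Live state $i$ earns $2\varphi_i^j-(1+w)$.

With the remaining probability the state is unchanged. The cost is $1+w$ minus the reward, so $K=1+w\le2$. The activity is $\Lambda$.

Until Theorem 2, the *value* of a plan means $b$ times its expected discounted reward. Hulls are accordingly upper envelopes, and greedy policies maximize. The dead state always has value 0, so we drop its coordinate; $|x|$ is now the live mass.

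For $a=O,G_p,M_j$, let $\psi^a$ be the reward vector and $P^a$ the transition matrix among live states. Then

$$U_aV(x)=b\,x\psi^a+\beta V(xP^a), \tag{11}$$

whereas

$$U_{E_j}V(x)=2b\,x\varphi^j+(1-2b)V(x)-b|x|\,[1+w-V(e_j)]. \tag{12}$$

None of these operators increases the function $(1+w)|x|$. Hence no plan has value above $1+w$ in any state. The optimal value at site $p$ is $1+w$, obtained by using $G_p$ forever.

### The Stages of the Iteration

DEFINITION. *Let $S_k$ consist of $O$, the $E_j$ with $j\le k$, the $M_j$ with $j<k$, and the $G_p$ with $p\le k+1$. A policy $\delta$ is "at stage $k$" if it takes values in $S_k$, selects $O$ at the dead vertex of $\Pi$, and satisfies $\delta(f_k)=E_k$ and $\delta(e_p)=G_p$ for $p\le k+1$.*

In the next three lemmas, $1\le k\le m-2$, the policy $\delta$ is at stage $k$, and $V$ is its hull.

For $p\le k+1$, the plan starting from $e_p$ uses $G_p$ forever. The plan starting from $f_k$ uses $E_k$ until output 1, and $G_k$ thereafter. Its value vector solves $\alpha=2b\varphi^k+(1-2b)\alpha$. Hence

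$$V(e_p)=1+w\quad(p\le k+1),\qquad V(x)\ge x\varphi^k\quad(x\ge0). \tag{13}$$

LEMMA 4. *If $j>k$, the value vector $\alpha$ of every plan with alternatives in $S_k$ satisfies $0\le f_j\alpha\le\alpha_i$ for all live states $i$.*

*Proof.* We truncate the plan and use induction on its length. Under each alternative in $S_k$, rewards are nonnegative and side state $j$ has the least reward among live states. Under $O$ and the $E$ alternatives, all live states have the same probability of a quiet period without transition, and the same continuation otherwise. Under the $G$ and $M$ alternatives, side state $j$ stays with probability $1-\eta$ and otherwise dies, while every live state stays with probability at least $1-\eta$. Each alternative therefore preserves the inequalities, and they pass to the limit. ∎

Let $X_p=\{x\ge0:|x|-x_p\le s\,x_p\}$, where $x_p$ is the mass at site $p$.

LEMMA 5. *If $p\ge k+2$, then $V(x)=x\varphi^k$ for all $x\in X_p$.*

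*Proof.* By (13), only the upper bound is needed. Take $|x|=1$. Consider a plan with alternatives in $S_k$, and let $a_0,a_1,\dots$ be its alternatives when all outputs are 0.

For this proof put $\psi^{E_j}=\varphi^j$ and $P^{E_j}=I$. Let $\kappa_t=2b$ if $a_t$ is an $E$ alternative, and $\kappa_t=b$ otherwise. Define $y_0=x$ and $y_{t+1}=y_tP^{a_t}$. The value after an output 1 is at most $1+w$. Iterating the recursions in (11) and (12) therefore bounds the value of the plan by

$$\sum_{t\ge0}\kappa_t\prod_{u<t}(1-\kappa_u)\;y_t\psi^{a_t}.$$

The weights sum to 1, so it suffices to show that $y_t\psi^a\le x\varphi^k$ for every $a\in S_k$. Note that $x\varphi^k\ge1+v_k$. Along the sequence $y_t$, the live mass, the mass at each site, and the mass at side state $k$ are all nonincreasing. This settles the cases $a=O$, $a=M_j$ and $a=E_k$. If $a=G_i$, then $i\ne p$, and $y_t\psi^a\le1+ws\le1+v_k$.

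It remains to treat $a=E_j$ with $j<k$. Let $\sigma_t$ be the total mass of $y_t$ on side states. We claim that

$$|y_t|+s\sigma_t\le1+2s^2. \tag{14}$$

This holds at $t=0$, since $\sigma_0\le s$. Only a $G$ or $M$ step changes $y_t$. Such a step lowers the live mass by at least $\eta\sigma_t$ and raises $\sigma_t$ by at most $\eta$. If $\sigma_t\ge s$, the left side of (14) does not increase. If $\sigma_t<s$, then $\sigma_{t+1}\le2s$, and (14) again holds at $t+1$.

From (14), $y_t\varphi^j\le v_j+1+2s^2\le1+v_k$, as required. ∎

LEMMA 6. *Every policy that is greedy for $V$ and selects $O$ at the dead vertex is at stage $k+1$.*

*Proof.* Write $Q_a=U_aV$. We first show that, at every $x\ne0$, each alternative outside $S_{k+1}$ is strictly inferior to some other alternative.

(a) *$M_j$ with $j\ge k+1$.* Lemma 4 gives $P^{M_j}\alpha\le\alpha$ for every plan of $\delta$. Thus $V(xP^{M_j})\le V(x)$. As $M_j$ has a smaller reward than $O$, we have $Q_{M_j}(x)<Q_O(x)$.

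(b) *$E_j$ with $j\ge k+2$.* Lemma 5 gives $V(e_j)=1+v_k$. By (10), (12) and (13),

$$Q_{E_j}(x)-Q_{E_k}(x)\le b|x|\,[2(v_j-v_k)+2s-(w-v_k)]\le-\tfrac25bw|x|<0.$$

(c) *$G_p$ with $p\ge k+3$, for $x\notin X_p$.* Let $\alpha$ attain $V(xP^{G_p})$. By (13), $xP^{G_p}\alpha\ge xP^{G_p}\varphi^k$. By Lemma 5, $e_p\alpha\le e_p\varphi^k$. Summing over the live states other than site $p$, we conclude that

$$\sum_{i\ne p}x_i\alpha_i\ge\sum_{i\ne p}x_i\varphi_i^k\ge|x|-x_p>s\,x_p .$$

Therefore $V(x)\ge x\alpha>V(xP^{G_p})+\eta s\,x_p$, and

$$Q_{G_p}(x)-Q_O(x)<(bw-\beta\eta s)x_p\le0.$$

(d) *$G_p$ with $p\ge k+3$, for $x\in X_p$.* Here $xP^{G_p}\in X_p$, so $V(xP^{G_p})=xP^{G_p}\varphi^k$. Also $V(xP^{M_k})\ge xP^{M_k}\varphi^k$. The vector $(P^{M_k}-P^{G_p})\varphi^k$ is nonnegative, and it equals $\eta s$ at site $p$ because $p\ne k+2$. Hence

$$Q_{M_k}(x)-Q_{G_p}(x)\ge\beta\eta s\,x_p-bw\,x_p-\tfrac12bw|x|=bw\big(x_p-\tfrac12|x|\big)>0.$$

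Thus the new policy takes values in $S_{k+1}$. We now check the required vertices.

(e) *At $e_p$ with $p\le k+1$.* We have $Q_{G_p}=1+w$. By (11) and (12), every other alternative gives less.

(f) *At $e_{k+2}$.* Here $V=1+v_k$, and $Q_{G_{k+2}}=V+b(w-v_k)\ge V+\tfrac45bw$. Every $E_j$ gives at most $V+\tfrac15bw$. Each remaining alternative earns at most 1 and leads to a point of $X_{k+2}$, since $\eta\le s/2$. That point has no mass at side state $k$, because $M_k$ does not move site $k+2$. By Lemma 5 these alternatives give at most $V$. So $G_{k+2}$ is selected.

(g) *At $f_{k+1}$.* Lemmas 4 and 5 and (13) give $V=1+v_k$. Since $V(e_{k+1})=1+w$, equation (12) gives $Q_{E_{k+1}}>V$. Each $E_j$ with $j\le k$ gives at most $V$. The $O$, $G$ and $M$ alternatives earn at most 1 and move no mass to another live state, so they also give at most $V$. So $E_{k+1}$ is selected. ∎

THEOREM 2. *Let $\Lambda\ge21$, $n+3\ge(\Lambda-1)^2/80$ and $H-1\ge80(n+3)$. There is a process with horizon $H$, activity $\Lambda$, $2n+7$ states and two outputs (which depend on transitions), and there is an initial policy, such that the exact hull iteration that retains the current alternative in ties satisfies*

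$$\|V_n-C^*\|\ge\frac{(\Lambda-1)^2}{200(n+3)}\,KH. \tag{15}$$

*Proof.* Take $m=n+3$. Let $\delta_0$ select $G_1$ at $e_1$, $G_2$ at $e_2$, $E_1$ at $f_1$, and $O$ elsewhere. This policy is at stage 1. All alternatives tie at the dead vertex, so $O$ is always retained there. By Lemma 6, $\delta_n$ is at stage $n+1$.

By Lemma 5, the hull of $\delta_n$ has value $1+v_{n+1}$ at site $m$, where the optimal value is $1+w$. In units of cost, the difference is at least $\tfrac45wH\ge\tfrac25wKH$. Substituting $w=\ell^2/(80m)$ gives (15). ∎

For $\Lambda\ge21$ and $\varepsilon\le1/10$, consider the worst-case number of exact iterations needed for relative error $\varepsilon$, over all processes of activity at most $\Lambda$ and all initial policies. By Theorems 1 and 2, it lies between $(\Lambda-1)^2/(200\varepsilon)-3$ and $\lceil20\Lambda^2/\varepsilon\rceil$.

### Discussion

We have counted improvement steps. The work within a step may still grow with $H$, as does the degree of approximation prescribed in Section 4. We have not shown that the rate is sharp for a fixed number of states, or for matrices of the form $P^aR_\theta^a$.

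Theorem 1 improves on the bound $\beta^n$ only when $\Lambda^2$ is small compared with $H$. This excludes instantaneous replacement. It also excludes a stream of weak signals, such as arises from sampling a diffusion. In the latter case some dependence on $H$ is unavoidable, as we now show.

Take two states that never change, and let $H\ge400$. Two alternatives guess the state, cost 1 when wrong, and give no information. A third, listening, costs 1 and reports the true state with probability $(1+\xi)/2$, where $\xi=10/\sqrt H$.

PROPOSITION. *For this process, exact hull iteration from the policy that always guesses the likelier state needs at least $\tfrac12\log_2H-O(1)$ iterations to reach relative error $1/5$.*

*Proof.* Each report changes the log odds by $\pm d$, where $d=\log[(1+\xi)/(1-\xi)]$. Suppose $\delta_n$ listens only when the absolute log odds are at most $u_n$. Then each of its plans keeps the accumulated log likelihood ratio within $\pm(2u_n+d)$.

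If the absolute prior log odds are at least $2u_n+d$, no such plan can reverse their sign, so $V_n$ is the cost of always guessing the likelier state. Listening is therefore not greedy beyond $2u_n+2d$. Starting from $u_0=0$, we may take $u_n=(2^{n+1}-2)d$.

As long as $2^{n+2}d\le\log2$, every plan of $\delta_n$ used from the uniform prior keeps both posterior probabilities at least $1/3$. Its cost is then at least $H/3$. By Hoeffding's inequality, listening $\lceil H/10\rceil$ times and then following the majority costs at most $\lceil H/10\rceil+e^{-5}H<H/8$. The relative error thus exceeds $1/5$. Since $d=O(H^{-1/2})$, the result follows. ∎

## 6. EXAMPLE

The following example shows that Theorem 1 fails if the hull is omitted. A machine is either good or bad, and nothing is observed. The controller may wait, run the machine, or work on its repair. The data are in Table I, where $\beta\ge0.9$. The process is of the form considered in [14] and has one-to-one updates. Here $K=4$, and $\Lambda\le8$ because $\eta=1-\beta^7\le7/H$.

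**TABLE I. DATA FOR THE REPAIR PROBLEM**

| Alternative | Cost if good | Cost if bad | Transitions |
|---|---|---|---|
| Wait | 2 | 2 | None |
| Run | 0 | 4 | None |
| Repair | 3 | 3 | Bad becomes good with probability $1-\beta^7$ |

Let $x$ now denote the probability that the machine is bad. A repair changes $x$ to $\beta^7x$. The initial policy $\delta_0$ minimizes immediate cost: it runs if $x\le1/2$ and waits otherwise. Its cost is $H\min\{4x,2\}$.

We compare exact hull iteration with value iteration, Howard's method (which improves $C(\cdot|\delta_n)$ itself), and Hansen's method. An iteration of Hansen's method [5] forms the minimal set of vectors for one step of value iteration. Each such vector corresponds to an alternative followed by a node of the current controller. A new vector overwrites any node that it dominates componentwise, and otherwise is added as a node. Nodes that are neither in the minimal set nor reachable from it are deleted. We start Hansen's method with the nodes "wait forever" and "run forever," so all four methods begin with the same cost function.

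THEOREM 3. *For every $\beta\in[0.9,1)$, exact hull iteration on the repair problem gives $V_2=C^*$. Value iteration, Howard's method and Hansen's method all have relative error greater than $1/8$ after $n$ iterations whenever $n<H/14$.*

### Solution of the Example

We prove Theorem 3 by following each method.

*The optimal cost.* Let $R_t$ be the plan that repairs $t$ times and then runs forever. Its cost is

$$c_t(x)=H\,[3(1-\beta^t)+4\beta^{8t}x].$$

Waiting and running leave $x$ unchanged. Hence each plan of a stationary policy either is some $R_t$, or never runs and so costs at least $2H$. Some $t$ has $\beta^t\in[0.63,0.7]$, and for this $t$ we have $c_t(x)\le c_t(1)<1.5H$. Therefore $C^*=\min_tc_t$ and $C^*(1)<1.5H$.

Let $x^*=3/[4H(1-\beta^8)]$, so that $3/32\le x^*\le0.135$. Then

$$c_{t+1}(x)-c_t(x)=3\beta^t\,(1-\beta^{7t}x/x^*).$$

It is therefore optimal to repair above $x^*$ and to run below it. Either choice is optimal at $x^*$.

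*Hull iteration.* On $[0,1/2]$ we have $V_0=c_0$. So $\delta_1$ runs on $[0,x^*)$, repairs on $(x^*,1/2]$, and does one or the other at $x^*$. It follows that $V_1=C^*$ on $[0,1/2]$.

The plan of $\delta_1$ from $x=1/2$ is an $R_t$ with $2x^*\beta^7\le\beta^{7t}\le2x^*$. This gives $\beta^t\ge0.7$ and $\beta^{7t}\le0.27$, so $c_t(1)\le1.98H$. The hull makes this plan available at every $x$, and hence $V_1<2H$ everywhere.

For $x>1/2$, it follows that $V_1(x)$ is attained by a plan that begins with a repair. Thus $U_{\text{repair}}V_1(x)\le V_1(x)$, while waiting and running give at least $2+\beta V_1(x)>V_1(x)$. So $\delta_2$ repairs for $x>1/2$. On $[0,1/2]$, which the process cannot leave, $\delta_2$ is greedy for $C^*$. Hence $\delta_2$ is optimal and $V_2=C^*$.

*Value iteration and Howard's method.* We claim that the $n$th cost function equals $2H$ wherever $\beta^{7n}x>1/2$. This holds for $n=0$. If $\beta^{7(n+1)}x>1/2$, all three alternatives lead to points where the $n$th function equals $2H$. Waiting has the least immediate cost, so it is the unique minimizer. Value iteration then gives $2+2\beta H=2H$. Howard's new policy waits forever at $x$, which also costs $2H$.

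*Hansen's method.* We claim that, while $\beta^{7n}>1/2$, the $n$th controller consists of "wait forever" and $R_0,\dots,R_t$ for some $t\le n$.

Prefixing a node by waiting or running gives a convex combination of existing vectors, and so adds nothing to the minimal set. Repairing once and then waiting forever is dominated. The only new candidate is thus $R_{t+1}$. In the good state it costs more than each of $R_0,\dots,R_t$. In the bad state it costs more than $2H$ if $\beta^{7(t+1)}>1/2$. It therefore overwrites no node, and the claim follows by induction. In particular, the controller's cost at $x=1$ remains $2H$.

Finally, $n<H/14$ implies $\beta^{7n}\ge1-7n/H>1/2$. Each of the three methods then has cost $2H$ at $x=1$, an error greater than $H/2=KH/8$. ∎

In these three methods, the region where repair is known to pay expands by at most one period per iteration. The hull takes the entire repair plan found at $x=1/2$ and makes it available at every information vector at once.
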